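# The price of convexity in chance-constrained linear programs with non-increasing norm-radial densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear chance constraint with risk level $\epsilon<1/2$ is convex when the density of the uncertainty is a function of the Euclidean norm. We determine how much of this property survives when the density is a non-increasing function of an arbitrary norm on $\mathbb R^v$. For $v=2$ the constraint is always convex. For every $v\ge3$ and every $\epsilon<1/2$ it can be nonconvex, even for norms arbitrarily close to the $\ell_\infty$ norm. In every dimension, however, we construct a convex constraint that accepts all decisions of risk at most $\epsilon$ and none of risk above $2\epsilon$. No smaller constant is possible: the best worst-case factor is $2-\Theta(\sqrt{\ln D/D})$, where $D=\min\{v,\ln(1/\epsilon)\}\ge2$. An application to portfolio value-at-risk illustrates the results.

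## 1 Introduction

We consider chance-constrained linear programs

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to:}\tag{1.1}$$

$$\mathrm{Prob}\{a_i^Tx+b_i\le0\}\ge1-\epsilon_i,\quad i=1,\dots,m,\tag{1.2}$$

with random data $a_i,b_i$ and risk levels $\epsilon_i\in(0,1/2)$. Whether such a program is convex depends on the law of the data, and two main sufficient conditions are known.

The first is Euclidean symmetry. Calafiore and El Ghaoui [7, Theorem 2.1] showed that each constraint is a second order cone constraint if its data are an affine image of a vector with density $g(\|\omega\|)$, for any profile $g$.

The second is central symmetry combined with concavity. For the uniform distribution on a symmetric convex body, convexity is the floating body theorem of Meyer and Reisner [10], also obtained by K. Ball. Lagoa, Li and Sznaier [9] treated symmetric log-concave densities, and Bobkov [5] treated symmetric $\kappa$-concave measures with $\kappa\ge-1$. The survey [11] describes the related literature on floating bodies and halfspace depth.

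Section 3.3 of [7] suggests a class that links the two conditions. It studies the radially symmetric non-increasing distributions of [2, 3], whose densities are non-increasing functions of a norm (Euclidean or $\ell_\infty$ in [7]). For any norm, the worst case over *all* such densities on the unit ball is the uniform one, so the distributionally robust constraint is convex. This argument says nothing when the profile is known, or partly known. Each density in the class is a mixture of uniform densities on concentric balls. Every component gives a convex constraint, but convexity need not pass to mixtures. The closest result we know is that of Berck [4], which gives convexity when the scales are averaged with pure power weights.

We therefore ask how far the convexity in [7, Theorem 2.1] extends to non-increasing profiles of general norms. We measure its failure by the smallest factor $\rho(v,\epsilon)$ such that convex combinations of decisions of risk at most $\epsilon$ always have risk at most $\rho(v,\epsilon)\,\epsilon$, where $v$ is the dimension of the uncertainty. Carathéodory's theorem and the union bound give $\rho(v,\epsilon)\le v+1$. We are not aware of an earlier dimension-free bound, or of an earlier counterexample, for this class.

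First, we prove that $\rho(2,\epsilon)=1$ (Section 2). Next, we construct polytopal norms showing that $\rho(v,\epsilon)>1$ for all $v\ge3$ and $\epsilon<1/2$, and that the factor comes arbitrarily close to 2 in high dimension at small risk (Section 3). We then match this lower bound by a convex constraint that never loses more than a factor 2 (Section 4). More precisely, whenever $D\doteq\min\{v,\ln(1/\epsilon)\}\ge2$,

$$2-14\sqrt{\frac{\ln D}{D}}\;\le\;\rho(v,\epsilon)\;\le\;2-\frac1{21}\sqrt{\frac{\ln D}{D}}.\tag{1.3}$$

Section 5 gives the consequence for value-at-risk.

### 1.1 Setup and Notation

We treat one constraint at a time, with $\epsilon\in(0,1/2)$, $d\doteq[a^T\ b]^T$ and $\tilde x\doteq[x^T\ 1]^T$. Throughout, $K\subset\mathbb R^v$ is a convex body with $K=-K$, and $\|\cdot\|_K$ is the norm with unit ball $K$. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{co}$ for the convex hull, and $[t]_+\doteq\max\{t,0\}$.

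**Definition 1.1.** The vector $d$ has a *non-increasing $K$-radial distribution* if $d=\hat d+Q\omega$, where $\hat d$ and $Q$ are fixed and $\omega\in\mathbb R^v$ has density $g(\|\omega\|_K)$, with $g$ non-increasing on $(0,\infty)$. ◁

Decomposing the density into its level sets shows that $\omega$ is distributed as $R\xi$, where $\xi$ is uniform on $K$ and $R>0$ is independent of $\xi$. Conversely, every such product has a density of this form. We denote the law of $R$ by $\nu$, and define

$$V(y)\doteq\mathrm{Prob}\{\omega^Ty>1\},\qquad\mathcal Y_\epsilon\doteq\{y\in\mathbb R^v:V(y)\le\epsilon\}.$$

The function $V$ is continuous, $V(0)=0$, and $V(ry)\to1/2$ as $r\to\infty$ for $y\ne0$.

Set $y=Q^T\tilde x$ and $s=-\hat d^T\tilde x$. Since $\epsilon<1/2$, the chance constraint holds exactly when

$$(y,s)=(0,0),\qquad\text{or}\qquad s>0\ \text{ and }\ y/s\in\mathcal Y_\epsilon.\tag{1.4}$$

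If $\mathcal Y_\epsilon$ is replaced by a convex set, (1.4) becomes a convex constraint on $x$. Conversely, $\mathcal Y_\epsilon$ is itself the feasible set for $a=\omega$, $b=-1$. It is therefore enough to study $\mathcal Y_\epsilon$.

**Definition 1.2.** The *risk factor* is

$$\rho(v,\epsilon)\doteq\sup_{K,\nu}\ \sup_{y\in\mathrm{co}\,\mathcal Y_\epsilon}\frac{V(y)}{\epsilon},$$

where $K$ ranges over symmetric convex bodies in $\mathbb R^v$ and $\nu$ over probability measures on $(0,\infty)$. ◁

Since $V$ takes the value $\epsilon$, we have $\rho(v,\epsilon)\ge1$. Finally, let $p(y)\doteq\mathrm{Prob}\{|\xi^Ty|\le1\}\in(0,1]$. By symmetry,

$$2V(y)=\int\big(1-p(ry)\big)\,d\nu(r).\tag{1.5}$$

## 2 Chance Constraints with Planar Uncertainty

In two dimensions, the Euclidean norm can be replaced by any other.

**Theorem 2.1.** *If $v=2$, then $\mathcal Y_\epsilon$ is convex for every non-increasing $K$-radial distribution and every $\epsilon\in(0,1/2)$. Hence $\rho(2,\epsilon)=1$.* ◁

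**Proof.** We show that $V$ is quasi-convex. This property passes to pointwise limits, so, replacing $R$ by $\min\{R,\bar r\}$, we may assume $R\le\bar r$.

Fix $z\ne0$ and $w\in\mathbb R^2$. Let $e$ be a boundary point of $K$ with $z^Te=0$, and let $f$ be the direction of a line supporting $K$ at $e$. This line misses the origin, so we can normalize $z^Tf=1$. The body $K$ contains the segment $[-e,e]$ and lies between the parallel supporting lines at $\pm e$. Therefore

$$K=\{se+tf:\ |s|\le1,\ l(s)\le t\le u(s)\},\qquad l(s)\le0\le u(s).$$

Put $\alpha=w^Tf$ and $\beta=w^Te$, and let $\tau$ satisfy $|\tau\alpha|<1$ and $|\tau\beta|\le1/\bar r$. For $r\le\bar r$, the inequality $r(z+\tau w)^T(se+tf)>1$ reads

$$t>\frac{1/r-\tau\beta s}{1+\tau\alpha}.$$

This threshold is non-negative, so the lower boundary $l(s)$ plays no role. With $C=|\det[e\ f]|/\mathrm{vol}\,K$, we obtain

$$(1+\tau\alpha)V(z+\tau w)=C\int\!\!\int_{-1}^1\big[(1+\tau\alpha)u(s)+\tau\beta s-1/r\big]_+\,ds\,d\nu(r).$$

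The right side is convex in $\tau$. Thus, for small $\tau>0$,

$$V(z)\le\frac{1+\tau\alpha}{2}V(z+\tau w)+\frac{1-\tau\alpha}{2}V(z-\tau w).\tag{2.6}$$

Suppose that the maximum of $V$ on a segment $[y^0,y^1]$ exceeds both endpoint values. Let $z$ be the maximizer nearest to $y^1$, and let $w=y^1-y^0$. Then $z\ne0$, and for small $\tau>0$ we have $V(z+\tau w)<V(z)$ and $V(z-\tau w)\le V(z)$. This contradicts (2.6). □

**Remark 2.1.** Unlike in the Euclidean case, monotonicity of $g$ is needed. Let $\omega$ be uniform on the perimeter of $[-1,1]^2$. As $\theta\downarrow0$, the risks of the two points $(1+\theta^2,\pm\theta)$ tend to $1/8$, while their midpoint has risk at least $1/4$. For small fixed $\theta$, the nonconvexity persists when the perimeter is replaced by a thin shell. ⋆

## 3 Loss of Convexity in Higher Dimension

The examples in this section mix two very different scales. At the smaller scale, violations occur only in a corner of the support. At the larger scale, they are governed by the bulk of the distribution. We choose a segment of decisions along which the second kind of violation appears before the first has disappeared.

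### 3.1 A family of polytopes

For $1\le k\le v-2$ and $\gamma\in(0,1/2]$, define

$$K_{k,\gamma}\doteq\Big\{\omega:\ \|\omega\|_\infty\le1,\ \ |\omega_i|+\frac\gamma2|\omega_1+\omega_2|\le1,\ \ i=3,\dots,k+2\Big\}.$$

Its norm lies between $\|\omega\|_\infty$ and $(1+\gamma)\|\omega\|_\infty$. For $\xi$ uniform on this polytope, put $A=(\xi_1+\xi_2)/2$ and $B=(\xi_2-\xi_1)/2$. The pair $(A,B)$ has density

$$Z^{-1}(1-\gamma|s|)^k\quad\text{on}\quad\{(s,t):|s|+|t|\le1\},\tag{3.7}$$

with normalizing constant $Z\le2$.

Given $\delta\in(0,1]$, define a segment $y(\theta)$, $\theta\in[0,1]$, by

$$y(\theta)^T\xi=\alpha_\theta A+\theta B,\qquad\alpha_\theta\doteq1+\delta(1-\theta).$$

For $\theta<1$, the inequality $\alpha_\theta s+\theta t>1$ cuts a right triangle $T_\theta$ from the square in (3.7), at its vertex $(1,0)$. The other two vertices of $T_\theta$ have $t$-coordinates $\delta/(1+\delta)$ and $-\delta(1-\theta)/(\alpha_\theta+\theta)$. For $\theta=1$ nothing is cut off. In both cases the area is

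$$|T_\theta|=\frac{\delta^2(1-\theta)}{(1+\delta)(\alpha_\theta+\theta)}.\tag{3.8}$$

On $T_\theta$ we have $1-\delta\le s\le1$, hence $1-\gamma\le1-\gamma s\le(1-\gamma)e^\delta$. It follows that

$$\frac2Z(1-\gamma)^k|T_\theta|\;\le\;1-p(y(\theta))\;\le\;e^{k\delta}\,\frac2Z(1-\gamma)^k|T_\theta|.\tag{3.9}$$

### 3.2 Nonconvexity at every risk level

**Theorem 3.1.** *Let $v\ge3$, $\epsilon\in(0,1/2)$, $\gamma\in(0,1/2]$ and $K=K_{1,\gamma}$. There is a law $\nu$ with two atoms for which $\mathcal Y_\epsilon$ is not convex. Hence $\rho(v,\epsilon)>1$.* ◁

**Proof.** Define $\kappa>0$ by

$$(1-2\epsilon)(1-\gamma)=2\epsilon\kappa(1+\gamma/4),\tag{3.10}$$

and let $r_\delta=1/(\kappa\delta^2)$. Fix $\theta$, write $u=1/(1+\theta)$, and let $\delta\to0$. By (3.8) and (3.9),

$$1-p(y(\theta))=\frac{2\delta^2}{Z}(1-\gamma)(2u-1)+o(\delta^2).$$

Next, $p(r_\delta y(\theta))$ is the integral of (3.7) over the strip $|\alpha_\theta s+\theta t|\le\kappa\delta^2$. Integrating first in $s$ and using bounded convergence, we get

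$$p(r_\delta y(\theta))=\frac{2\kappa\delta^2}{Z}\int_{-u}^u(1-\gamma\theta|t|)\,dt+o(\delta^2)=\frac{2\kappa\delta^2}{Z}\big(2u-\gamma u(1-u)\big)+o(\delta^2).$$

Let $\nu$ have mass $1-w$ at $1$ and mass $w$ at $r_\delta$. By (1.5), uniformly in $w\in[0,1]$,

$$2V(y(\theta))=w+\frac{2\delta^2}{Z}\psi_w(u)+o(\delta^2),\tag{3.11}$$

where

$$\psi_w(u)\doteq(1-w)(1-\gamma)(2u-1)-w\kappa\big(2u-\gamma u(1-u)\big).$$

The values $\theta=0,\frac13,1$ correspond to $u=1,\frac34,\frac12$. Condition (3.10) says that $\psi_{2\epsilon}(1)=\psi_{2\epsilon}(\frac12)$. The quadratic $\psi_{2\epsilon}$ has leading coefficient $-2\epsilon\kappa\gamma$, so $\psi_{2\epsilon}(\frac34)$ exceeds this common value by $\epsilon\kappa\gamma/8$.

For small $\delta$, the intermediate value theorem gives $w=w_\delta\in(0,1)$ such that $\max\{V(y(0)),V(y(1))\}=\epsilon$. By (3.11), $w_\delta\to2\epsilon$. Subtracting the expansions (3.11) now yields

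$$V\big(y(\tfrac13)\big)-\epsilon=\frac{\epsilon\kappa\gamma}{8Z}\,\delta^2+o(\delta^2),$$

which is positive for small $\delta$. □

### 3.3 A lower bound on the risk factor

For large $k$, the same polytopes nearly double the risk along a segment. By the union bound, no distribution can do more than double it along a segment.

**Theorem 3.2.** *Let $\eta\in(0,1/4]$ and $\gamma\in(0,1/2]$, and let $k$ be an integer with*

$$k\ge\frac{2}{\gamma\eta^2}\ln\frac1\eta.\tag{3.12}$$

*Let $v\ge k+2$, $0<\epsilon\le e^{-k}$ and $K=K_{k,\gamma}$. There is a law $\nu$ with at most three atoms for which a convex combination of two points of $\mathcal Y_\epsilon$ has risk at least $(2-7\eta)\epsilon$.* ◁

**Proof.** Take $\delta=\eta/k$ and set $q\doteq1-p(y(0))$. Condition (3.12) implies $k\ge\eta^{-2}$ and $k\ge88$. Hence (3.8) and (3.9) give

$$q\ge2^{-k}\delta^2/4\ge2^{-k-2}k^{-3}\ge4e^{-k}\ge4\epsilon.$$

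Moreover, $|T_\eta|/|T_0|\ge(1-\eta)/(1+\eta)\ge1-2\eta$. At scale $1$ we thus have

$$1-p(y(\eta))\ge e^{-\eta}(1-2\eta)q\ge(1-3\eta)q,\qquad1-p(y(1))=0.\tag{3.13}$$

We turn to the scale $\eta^{-2}$. The density of $|A|$ is proportional to $(1-s)(1-\gamma s)^k$ on $[0,1]$, and it remains non-increasing after multiplication by $e^{\gamma ks}$. Therefore $\mathrm{Prob}\{|A|>t\}\le e^{-\gamma kt}$ for $t\ge0$. By (3.12),

$$1-p(\eta^{-2}y(0))\le\mathrm{Prob}\{|A|>\eta^2/2\}\le\eta.\tag{3.14}$$

Given $A$ with $|A|\le1/2$, the variable $B$ is uniform on an interval of length at least $1$. The event $|\alpha_\eta A+\eta B|\le\eta^2$ confines $B$ to an interval of length $2\eta$. Consequently,

$$p(\eta^{-2}y(\eta))\le\mathrm{Prob}\{|A|>1/2\}+2\eta\le3\eta.\tag{3.15}$$

Let $\nu$ have mass $2\epsilon(1-\eta)/q$ at $1$ and mass $2\epsilon$ at $\eta^{-2}$. Each of these masses is at most $1/2$. Place the remaining mass at $1/2$, where it contributes no risk because $|y(\theta)^T\xi|\le2$. From (1.5) and (3.13)–(3.15),

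$$V(y(0))\le\epsilon(1-\eta)+\epsilon\eta=\epsilon,\qquad V(y(1))\le\epsilon,$$

whereas

$$V(y(\eta))\ge\epsilon(1-\eta)(1-3\eta)+\epsilon(1-3\eta)\ge(2-7\eta)\epsilon.\qquad\square$$

## 4 Convex Approximation with Optimal Risk Factor

One might expect that combining many decisions and many scales would raise the risk further. We show that the factor never exceeds 2.

### 4.1 Slab probabilities

We use Busemann's theorem [6]: if $L\subset\mathbb R^{v+1}$ is an origin-symmetric convex body, then $\zeta\mapsto\|\zeta\|/\mathrm{vol}_v(L\cap\zeta^\perp)$, extended by $0$ at the origin, is a norm. The next lemma collects known facts. The device of applying Busemann's theorem to a cylinder is, to our knowledge, due to Ball; see [5, 10].

**Lemma 4.1.** *Let $h(y)\doteq1/p(y)-1$.*

*(a) The function $h$ is convex, and $h(0)=0$.*

*(b) For each $y$, both $r\,p(ry)$ and $h(ry)/r$ are non-decreasing in $r>0$.*

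*(c) For each $y$ and $M\ge1$,*

$$\big(1-p(y/M)\big)^{1/v}\le\Big[1-M\Big(1-\big(1-p(y)\big)^{1/v}\Big)\Big]_+.$$

◁

**Proof.** Take $L=K\times[-1,1]$ and $\zeta=(y,t)$ with $t>0$. The section $L\cap\zeta^\perp$ is a graph over $\{\omega\in K:|\omega^Ty|\le t\}$, and its volume is $(\|\zeta\|/t)\,p(y/t)\,\mathrm{vol}\,K$. Hence $t/p(y/t)$ is the restriction to $t>0$ of a norm in $(y,t)$. This norm is even in $t$, by the reflection symmetry of $L$.

Setting $t=1$ gives (a), which implies the second claim in (b). A convex even function of $t$ is non-decreasing for $t>0$, and setting $t=1/r$ gives the first claim.

For $y\ne0$, the Brunn–Minkowski inequality shows that $\phi(t)=\mathrm{Prob}\{|\xi^Ty|>t\}^{1/v}$ is concave on the interval of $t\ge0$ where it is positive. Since $\phi(0)=1$, comparing $t=0,1,M$ gives (c). The case $y=0$ is trivial. □

### 4.2 The convex constraint

We shall replace $1-p(ry)$ in (1.5) by a multiple of the convex function $h(ry)$. To specify the multiplier, define for $r>0$ and $t\in(0,1]$

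$$\pi_{r,t}(s)\doteq\begin{cases}\min\{1,\,tr/s\},&0<s\le r,\\[1mm]\dfrac{tr}{tr+(1-t)s},&s>r,\end{cases}$$

and let

$$\pi_*(r)\doteq\min\Big\{t\in(0,1]:\ \int(1-\pi_{r,t})\,d\nu\le2\epsilon\Big\}.\tag{4.16}$$

The integral is continuous and non-increasing in $t$. It vanishes at $t=1$ and tends to $1$ as $t\to0$, so the minimum exists and can be found by bisection. Notice that $\pi_*$ depends only on $\nu$ and $\epsilon$.

We also need the decreasing function $\Lambda(t)\doteq1-t+t\ln t$ on $(0,1]$. Since $\Lambda(1)=\Lambda'(1)=0$ and $\Lambda''\ge1$, we have $\Lambda(w)\ge(1-w)^2/2$. The identity $\Lambda(w^2)=(1-w)^2+2w\Lambda(w)$ then gives

$$\Lambda(t)\ge(1+\sqrt t)(1-\sqrt t)^2.\tag{4.17}$$

The following lemma is the main step. Different feasible decisions may be riskiest at different scales, but their common envelope still satisfies an integral bound.

**Lemma 4.2.** *The function $\pi_*$ is continuous and non-increasing, and $r\pi_*(r)$ is non-decreasing. Moreover, $\pi_*(r)\le p(ry)$ for all $y\in\mathcal Y_\epsilon$ and $r>0$, and*

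$$\int\Lambda(\pi_*(r))\,d\nu(r)\le2\epsilon.\tag{4.18}$$

◁

**Proof.** Let $\mathcal T$ be the class of functions $\pi:(0,\infty)\to(0,1]$ for which $s\pi(s)$ and $(1/\pi(s)-1)/s$ are non-decreasing. Each such function satisfies $\pi(s)\le\pi(r)\le(s/r)\pi(s)$ for $r\le s$, so it is continuous and non-increasing. It also tends to $1$ at the origin, because $1/\pi(s)-1=O(s)$ there.

Direct inspection shows that $\pi_{r,t}\in\mathcal T$ and $\pi_{r,t}(r)=t$. The two monotonicity conditions show that every $\pi\in\mathcal T$ with $\pi(r)=t$ satisfies $\pi\le\pi_{r,t}$. Consequently,

$$\pi_*(r)=\min\Big\{\pi(r):\ \pi\in\mathcal T,\ \int(1-\pi)\,d\nu\le2\epsilon\Big\}.$$

Both conditions pass to a positive pointwise infimum, so $\pi_*\in\mathcal T$. For $y\in\mathcal Y_\epsilon$, the function $s\mapsto p(sy)$ is admissible in this minimum, by Lemma 4.1(b) and (1.5). This proves everything except (4.18).

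Fix $u\in(0,1)$ and let $S_u=\{s:\pi_*(s)<1-u\}$. If $S_u$ is non-empty, there is an $r$ with $\pi_*(r)=t\doteq1-u$, and $S_u\subset(r,\infty)$. For $s\in S_u$ we have $tr/s\le\pi_*(s)$, hence

$$1-\pi_{r,t}(s)=\frac{u}{u+tr/s}\ge\frac{u}{u+\pi_*(s)}.$$

By (4.16),

$$\int_{S_u}\frac{u}{u+\pi_*(s)}\,d\nu(s)\le2\epsilon.$$

This also holds when $S_u$ is empty. Integrate over $u\in(0,1)$ and exchange the integrals. Since

$$\int_0^{1-t}\frac{u}{u+t}\,du=\Lambda(t)\qquad\text{for all }t\in(0,1],$$

we obtain (4.18). □

**Theorem 4.1.** *For every non-increasing $K$-radial distribution and every $\epsilon\in(0,1/2)$, the set*

$$\mathcal C_\epsilon\doteq\Big\{y:\ \int\pi_*(r)\,h(ry)\,d\nu(r)\le2\epsilon\Big\}$$

*is convex and contains $\mathcal Y_\epsilon$, and $V(y)\le2\epsilon$ for all $y\in\mathcal C_\epsilon$. Hence $\rho(v,\epsilon)\le2$.* ◁

**Proof.** Convexity follows from Lemma 4.1(a). For $y\in\mathcal Y_\epsilon$, Lemma 4.2 gives

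$$\pi_*(r)h(ry)\le p(ry)h(ry)=1-p(ry),\tag{4.19}$$

so $y\in\mathcal C_\epsilon$ by (1.5).

For any $p,t\in(0,1]$ we have

$$(1-\sqrt t)^2+t\Big(\frac1p-1\Big)-(1-p)=\frac{(p-\sqrt t)^2}{p}\ge0.$$

This is the elementary estimate behind the Shisha–Mond bound on the difference of arithmetic and harmonic means [12]. It shows that, for every $y$,

$$1-p(ry)\le\big(1-\sqrt{\pi_*(r)}\big)^2+\pi_*(r)h(ry).\tag{4.20}$$

For $y\in\mathcal C_\epsilon$, integrating and using (4.17) and (4.18) gives $2V(y)\le2\epsilon+2\epsilon$. □

**Remark 4.1.** Suppose that the data of each constraint in (1.2) satisfy Definition 1.1. Using $\mathcal C_{\epsilon_i/2}$ in (1.4) gives a convex program that is safe at the levels $\epsilon_i$ and retains every decision feasible at the levels $\epsilon_i/2$. Taking intersections, the same holds for distributionally robust constraints over any family of such distributions. If $\nu$ is a single atom $r$, then $\pi_*(r)=1-2\epsilon$ and $\mathcal C_\epsilon=\mathcal Y_\epsilon$. Evaluating $h$ requires slab probabilities of $K$, and we do not claim a second order cone representation. ⋆

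**Remark 4.2.** The proof uses only parts (a) and (b) of Lemma 4.1. By Ball's work [1], Busemann's theorem remains true when section volumes are replaced by hyperplane integrals of an even log-concave density. Theorem 4.1 therefore extends to all scale mixtures of a symmetric log-concave density. ⋆

**Remark 4.3.** No dimension-free bound holds for the star-shaped supports allowed in [3]. Let $\omega$ be uniform on the union of $v$ congruent thin boxes around the coordinate segments $[-e_j,e_j]$, and let $M>v$. As the thickness tends to zero, the risk of each point $Me_j$ tends to $(1-1/M)/(2v)$, and the risk of their average tends to $(1-v/M)/2$. The ratio approaches $v$ as $M\to\infty$. ⋆

### 4.3 Dependence on the dimension and the risk level

The examples of Theorem 3.2 are also optimal in their rate of approach to 2, up to a constant.

**Theorem 4.2.** *If $D=\min\{v,\ln(1/\epsilon)\}\ge2$, then*

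$$2-14\sqrt{\frac{\ln D}{D}}\;\le\;\rho(v,\epsilon)\;\le\;2-\frac1{21}\sqrt{\frac{\ln D}{D}}.$$

◁

**Proof.** For the lower bound, put $\eta=2\sqrt{\ln D/D}$. If $\eta>1/4$, the claim follows from $\rho\ge1$. Otherwise $D\ge64\ln D>6$, and $k=\lfloor D\rfloor-2$ satisfies

$$k\ge\frac D2\ge\frac{D}{\ln D}\ln\frac1\eta=\frac4{\eta^2}\ln\frac1\eta.$$

Since $v\ge k+2$ and $\epsilon\le e^{-k}$, Theorem 3.2 applies with $\gamma=1/2$.

For the upper bound, set instead

$$\eta=\frac1{20}\sqrt{\frac{\ln D}{D}},\qquad M=\frac1{100\eta^2}=\frac{4D}{\ln D},\qquad\ell=\ln\frac1{4\eta}.$$

The inequality $\ln t\le t/e$ gives $\eta<1/32$, $M>10$, and $\ell\ge\frac12(\ln D-\ln\ln D)\ge0.3\ln D$. Hence

$$(M-1)\ell\ge D.\tag{4.21}$$

Let $z=\sum_j\lambda_jy^j$ be a convex combination of points of $\mathcal Y_\epsilon$, and write

$$F(r)=1-p(rz),\qquad F_j(r)=1-p(ry^j),\qquad\bar F=\sum_j\lambda_jF_j.$$

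Then $\int F\,d\nu=2V(z)$ and $\int F_j\,d\nu\le2\epsilon$. Combining (4.20), the convexity of $h$, (4.19) and (4.17), we obtain

$$F\le\bar F+\frac{\Lambda(\pi_*)}{1+\sqrt{\pi_*}}.\tag{4.22}$$

We distinguish two cases.

*(a) Suppose that $\bar F(r)\ge2\eta$ whenever $\pi_*(r)<\eta^2$.* At such $r$,

$$F-\bar F\le1-2\eta\le\frac{\Lambda(\eta^2)}{1+\eta}\le\frac{\Lambda(\pi_*)}{1+\eta}.$$

At every other $r$, the same final bound follows from (4.22). Integrating and using (4.18),

$$\frac{V(z)}{\epsilon}\le2-\frac{\eta}{1+\eta}\le2-\frac1{21}\sqrt{\frac{\ln D}{D}}.$$

*(b) Suppose that $\pi_*(r_0)<\eta^2$ and $\bar F(r_0)<2\eta$ for some $r_0$.* By Markov's inequality, the set $J=\{j:F_j(r_0)\le4\eta\}$ has total weight $\lambda_J\ge1/2$. Put $r_1=r_0/M$. For $j\in J$, Lemma 4.1(c) gives

$$F_j(r_1)^{1/v}\le\big[1-M(1-e^{-\ell/v})\big]_+.$$

If $D=v$, the right side vanishes, because $1-e^{-\ell/v}\ge\ell/(v+\ell)\ge1/M$ by (4.21). If $D=\ln(1/\epsilon)$, Bernoulli's inequality and (4.21) give $F_j(r_1)\le e^{-M\ell}\le4\eta\epsilon$. In either case, $F_j\le\epsilon/2$ on $(0,r_1]$ for $j\in J$. Therefore

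$$\int_{(0,r_1]}\bar F\,d\nu\le\lambda_J\frac\epsilon2+(1-\lambda_J)\,2\epsilon\le\frac54\epsilon.$$

For $r>r_1$, Lemma 4.2 gives $\pi_*(r)\le\pi_*(r_1)\le M\pi_*(r_0)\le1/100$. Since $\Lambda(1/100)>8/9$, we have $F\le1\le\frac98\Lambda(\pi_*)$ there. Using (4.22) on $(0,r_1]$, and then (4.18),

$$2V(z)\le\frac54\epsilon+\frac98\int\Lambda(\pi_*)\,d\nu\le\frac72\epsilon.$$

Thus $V(z)/\epsilon\le7/4$, which is below the claimed bound. □

## 5 Application to Portfolio Risk

Let $d=\hat d+Q\omega$ now be the vector of losses per unit held of each asset. The value-at-risk of a portfolio $x$ is

$$\mathrm{VaR}_\epsilon(x)\doteq\inf\{s:\mathrm{Prob}\{d^Tx>s\}\le\epsilon\}.$$

Suppose that $N$ desks each hold capital equal to their own $\mathrm{VaR}_\epsilon$. For arbitrary losses, the union bound shows that the pooled capital is exceeded with probability at most $N\epsilon$; see [8] for general inequalities of this type. In the present model the guarantee does not depend on $N$.

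**Corollary 5.1.** *If $d$ has a non-increasing $K$-radial distribution and $\epsilon\in(0,1/4)$, then for any portfolios $x^1,\dots,x^N$,*

$$\mathrm{VaR}_{2\epsilon}\Big(\sum_{j=1}^Nx^j\Big)\le\sum_{j=1}^N\mathrm{VaR}_\epsilon(x^j).$$

*No constant smaller than 2 works for all such distributions and all $\epsilon$, even for $N=2$.* ◁

**Proof.** The terms involving $\hat d$ cancel, so assume $\hat d=0$. Put $y^j=Q^Tx^j$ and $s_j=\mathrm{VaR}_\epsilon(x^j)$. Indices with $y^j=0$ have $s_j=0$ and may be discarded, the claim being trivial if none remain. For the others, $s_j>0$ and $y^j/s_j\in\mathcal Y_\epsilon$. Hence $\sum_jy^j/\sum_js_j\in\mathrm{co}\,\mathcal Y_\epsilon$, and Theorem 4.1 gives the inequality.

For sharpness, use the distribution in Theorem 3.2 with $Q=I$, and take $x^1=(1-\eta)y(0)$ and $x^2=\eta\,y(1)$. Their values-at-risk at level $\epsilon$ sum to at most $1$, while the pooled loss exceeds $1$ with probability at least $(2-7\eta)\epsilon$. □

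## 6 Conclusions

For non-increasing profiles, the convexity of Euclidean radial chance constraints extends to all norms in dimension two (Theorem 2.1), and in no higher dimension (Theorem 3.1). Convexity can always be restored by doubling the risk level (Theorem 4.1). The factor 2 is optimal, and Theorem 4.2 gives the order at which it is approached as the dimension grows and the risk decreases.

The counterexamples use norms arbitrarily close to $\ell_\infty$. For the $\ell_\infty$ norm itself in dimension $v\ge3$, our upper bounds apply, but we have not decided whether every non-increasing profile gives an exactly convex constraint.
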